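\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}_{\ge}}
\newcommand{\Sd}{\mathbb{S}}
\newcommand{\Mset}{\mathcal{M}_+}
\newcommand{\Cb}{\mathcal{C}_b}
\newcommand{\Harm}{\mathcal{H}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\ma}{\mathbf{a}}
\newcommand{\mb}{\mathbf{b}}
\newcommand{\mc}{\mathbf{c}}
\newcommand{\mPi}{\mathbf{\Pi}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title[Kesten's Choquet-Deny Lemma for Nonnegative Matrices]
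{An Elementary Proof of Kesten's Choquet-Deny Lemma for Nonnegative Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the Markov chain $M_n=\mA_nM_{n-1}$ on $\R^d_\ge\setminus\{0\}$,
driven by independent identically distributed allowable nonnegative matrices
whose semigroup satisfies a nonarithmeticity condition on its Perron
eigenvalues. Mentemeier, following Kesten, proved that a bounded continuous
harmonic function of this chain is constant if, at each interior direction,
its continuity in the direction is uniform in the radius. We derive this
theorem from Perron's theorem by a maximum principle and a telescoping sum.
Stationary measures, ergodic theorems, recurrence and martingales are not
needed. For irreducible-proximal semigroups of invertible matrices, the method
gives the analogous result if the function is even or if there is no
nontrivial invariant closed convex cone. An example shows that some such
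restriction is necessary.
\end{abstract}

\maketitle

\section{Introduction}

Fix a dimension $d>1$ and put $V:=[0,\infty)^d\setminus\{0\}$. We denote the
euclidean norm by $|\cdot|$, the unit sphere of $\R^d$ by $\Sd$, and set
$\Sp:=\Sd\cap V$. Let $\Mset$ be the set of $d\times d$ matrices with
nonnegative entries. Such a matrix $\ma$ is \emph{allowable} if each of its
rows and columns contains a positive entry. In this case $\ma V\subset V$, and
$\ma$ acts on directions $x\in\Sp$ through $\ma\cdot x:=\ma x/|\ma x|$.
Independent random matrices $\mA_1,\mA_2,\dots$ with a common law $\mu$,
carried by the allowable matrices, therefore drive a Markov chain
$M_n=\mA_nM_{n-1}$ with state space $V$.

This note is concerned with a theorem of Mentemeier
\cite{Mentemeier2013,Erratum}: under a nonarithmeticity assumption on $\mu$,
the only bounded continuous harmonic functions of $(M_n)$ with a certain
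equicontinuity property are the constants. It is a matrix version of the
Choquet-Deny lemma on which Kesten based his Markov renewal theorem
\cite[Lemma 1]{Kesten1974}. A related Choquet-Deny property for invertible
matrices is studied by Guivarc'h and Le Page \cite[Section 5.4]{GL2016}.

The shortest earlier proof known to us is Mentemeier's, which streamlines
Kesten's. It shows that almost every path is, infinitely often, approximately
multiplied by a given Perron eigenvalue, and concludes by martingale
convergence. For this it needs the uniqueness and the support of the
stationary law on $\Sp$ from \cite{BDGM2014}, Breiman's ergodic theorem
\cite{Breiman1960}, an aperiodicity lemma and a geometric trials argument.

The proof below uses none of these. We start the chain at a point where a
harmonic function is close to its supremum. Then finitely many events of
positive probability suffice, and the long-time behaviour of the paths plays
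no role. Applying a maximum principle to a difference of translates and then
telescoping is a classical way to prove the Choquet-Deny theorem \cite{CD1960}
on $\R$ or $\mathbb{Z}^d$; see Spitzer \cite[\S 24]{Spitzer} and the closely
related argument of Feller \cite[Sections XI.2 and XI.9]{Feller}. What we add
is Lemma \ref{lem:max}, which makes this argument work for noncommuting
matrices. From the earlier proof we retain the smoothing in the radial
variable and the use of neighbourhoods of positive matrices in the semigroup.

\section{Statement of Results}

Put $\mPi_n:=\mA_n\cdots\mA_1$. In polar coordinates, the chain started at
$x\in\Sp$ reads $M_n=e^{S_n}X_n$, where
\[ X_n=\mPi_n\cdot x,\qquad S_n=\log|\mPi_nx|. \]
We write $\E_x$ to indicate the starting point. The interior $\inte(\Mset)$
and the relative interior $\inte(\Sp)$ consist of the matrices and unit
vectors, respectively, all of whose entries are positive. For
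$\ma\in\inte(\Mset)$, let $\lambda_\ma>0$ be the Perron eigenvalue and
$w_\ma\in\inte(\Sp)$ the associated unit eigenvector. Throughout,
$\Gamma=[\supp\mu]$ is the closure of the set of finite products of elements
of $\supp\mu$.

\begin{defin}
\emph{Condition $(C)$} holds for $\Gamma$ if all its elements are allowable
and the additive group generated by
\[ \Lambda(\Gamma):=\{\log\lambda_\ma \,:\, \ma\in\Gamma\cap\inte(\Mset)\} \]
is dense in $\R$.
\end{defin}

This is the condition as corrected in \cite{Erratum}. Our references to
numbered statements of \cite{Mentemeier2013} are to the corrected arXiv
version.

\begin{thm}[{\cite[Theorem 2.2]{Mentemeier2013}}]\label{thm:main}
Under condition $(C)$, a bounded continuous function $L:\Sp\times\R\to\R$ is
constant as soon as it has the following two properties:
\begin{enumerate}[(a)]
\item $L(x,s)=\E_x L(X_1,s-S_1)$ whenever $x\in\Sp$ and $s\in\R$;
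\item $\sup_{t\in\R}|L(y,t)-L(z,t)|\to0$ as $y\to z$, for each
$z\in\inte(\Sp)$.
\end{enumerate}
\end{thm}

Let $\Cb(E)$ denote the bounded continuous functions on $E$. Property (b) is
automatic for the members of $\Cb(\Sp)\otimes\Cb(\R)$, that is, for finite
sums of products $\varphi(x)\psi(s)$. Applying the theorem to $L(x,-s)$, we
recover \cite[Corollary 2.3]{Mentemeier2013}.

\begin{cor}
Under condition $(C)$, the chain $(X_n,S_n)$ has no nonconstant harmonic
function in $\Cb(\Sp)\otimes\Cb(\R)$.
\end{cor}

Section \ref{sec:C} contains the maximum principle, and Section
\ref{sec:proof} deduces Theorem \ref{thm:main} from it. Condition $(C)$ is in
force in both. Section \ref{sec:inv}, which is not needed for the main
theorem, treats invertible matrices.

\section{Implications of Condition $(C)$}\label{sec:C}

By $(C)$, the set $\Gamma\cap\inte(\Mset)$ is nonempty. The only result we
quote is Perron's theorem \cite[Section 8.2]{HJ}: for each
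$\ma\in\inte(\Mset)$ there is a linear form $\ell$ on $\R^d$, strictly
positive on $V$, such that
\begin{equation}\label{eq:perron}
\lambda_\ma^{-n}\ma^nv\longrightarrow\ell(v)\,w_\ma\qquad(n\to\infty),
\end{equation}
uniformly for $v$ in compact sets. We also note that
\begin{equation}\label{eq:support}
U\subset\Mset\text{ open},\ U\cap\Gamma\ne\emptyset
\quad\Longrightarrow\quad
\Prob(\mPi_m\in U)>0\text{ for some }m\in\N .
\end{equation}
Indeed, $U$ contains a product $\ma_m\cdots\ma_1$ with $\ma_i\in\supp\mu$, and
$\mPi_m\in U$ whenever each $\mA_i$, $i\le m$, is close enough to $\ma_i$.

It is convenient to work on $V$ itself. Let $\Harm$ be the vector space of all
$f\in\Cb(V)$ such that
\begin{gather}
f(v)=\E f(\mA_1v)\qquad\text{for all }v\in V,\label{eq:H1}\\
\lim_{V\ni y\to z}\ \sup_{r>0}|f(ry)-f(rz)|=0
\qquad\text{for all }z\in\inte(\Sp).\label{eq:H2}
\end{gather}
It contains the constants, and along with $f$ it contains $v\mapsto f(tv)$ for
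every $t>0$. Iterating \eqref{eq:H1} gives $f(v)=\E f(\mPi_mv)$ for all $m$.

A function in $\Harm$ is nearly maximal along arbitrarily long geometric
progressions on each Perron ray:

\begin{lem}\label{lem:max}
Let $g\in\Harm$ and $\ma\in\Gamma\cap\inte(\Mset)$, and write
$\lambda=\lambda_\ma$, $w=w_\ma$. For all $\eps>0$ and $N\in\N$ there is $r>0$
with
\[ g(r\lambda^kw)\ge\sup g-2\eps\qquad\text{for }0\le k<N. \]
\end{lem}

\begin{proof}
The function $u:=\sup g-g$ belongs to $\Harm$ and has infimum $0$. By
\eqref{eq:H2}, there is an open ball $B\subset V$ centred at $w$ such that
\[ u(ry)\ge u(rw)-\eps\qquad\text{for all }y\in B,\ r>0. \]
Take $\ell$ from \eqref{eq:perron}. Since $K:=\{v\in V:\ell(v)=1\}$ is
compact, the sets
\[ U_n:=\{\mb\in\Mset \,:\, \mb K\subset\lambda^nB\} \]
are open. By \eqref{eq:perron}, there is $n_0$ such that $\ma^n\in U_n$ for
all $n\ge n_0$. For these $n$, \eqref{eq:support} provides $m_n$ with
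$p_n:=\Prob(\mPi_{m_n}\in U_n)>0$. If $v\in V$ and $\mb\in U_n$, then
$\mb v\in\lambda^n\ell(v)B$. As $u\ge0$, it follows that
\begin{equation}\label{eq:key}
u(v)=\E u(\mPi_{m_n}v)\ge p_n\bigl(u(\lambda^n\ell(v)w)-\eps\bigr)
\qquad(v\in V,\ n\ge n_0).
\end{equation}
The $p_n$ do not depend on $v$, so we can choose $v$ with $u(v)\le\eps p_n$
for all $n_0\le n<n_0+N$. Then $u(\lambda^n\ell(v)w)\le2\eps$ for these $n$,
which is the assertion with $r=\lambda^{n_0}\ell(v)$.
\end{proof}

\section{Proof of the Main Theorem}\label{sec:proof}

Averaging over the second variable turns $L$ into an element of $\Harm$. For
$h>0$, define $f_h$ on $V$ by
\[ f_h(e^{-s}x):=\frac1h\int_0^hL(x,s+t)\,dt,\qquad x\in\Sp,\ s\in\R. \]

\begin{lem}\label{lem:smooth}
If $L\in\Cb(\Sp\times\R)$ has properties {\rm(a)} and {\rm(b)}, then
$f_h\in\Harm$.
\end{lem}

\begin{proof}
The function $f_h$ is bounded and continuous. Since
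$\mA_1e^{-s}x=e^{-(s-S_1)}X_1$, property (a) and Fubini's theorem give
\eqref{eq:H1}. The map $s\mapsto f_h(e^{-s}x)$ is Lipschitz with constant
$2\|L\|_\infty/h$. Hence, for $y\in V$, $z\in\inte(\Sp)$ and $r>0$,
\[ |f_h(ry)-f_h(rz)|\le\frac{2\|L\|_\infty}{h}\,\bigl|\log|y|\bigr|
   +\sup_{t\in\R}\bigl|L(y/|y|,t)-L(z,t)\bigr| , \]
and \eqref{eq:H2} follows from (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
As $f_h(e^{-s}x)\to L(x,s)$ for $h\downarrow0$, it suffices to show that every
$f\in\Harm$ is constant.

Let $\ma\in\Gamma\cap\inte(\Mset)$, $\lambda=\lambda_\ma$ and $w=w_\ma$. Apply
Lemma \ref{lem:max} to $g(v):=f(\lambda v)-f(v)$ and sum over $k$:
\begin{equation}\label{eq:telescope}
N(\sup g-2\eps)\le\sum_{k=0}^{N-1}g(r\lambda^kw)
=f(r\lambda^Nw)-f(rw)\le2\|f\|_\infty .
\end{equation}
Since $N$ and $\eps$ are arbitrary, $g\le0$. The same argument for $-f$ gives
$g\ge0$. Thus the closed subgroup
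\[ \{s\in\R \,:\, f(e^sv)=f(v)\text{ for all }v\in V\} \]
contains $\Lambda(\Gamma)$, and by $(C)$ it equals $\R$. In particular,
$f(rw)=f(w)$ for all $r>0$. Lemma \ref{lem:max} with $N=1$, applied to $f$ and
to $-f$, now yields
\[ \sup f=f(w)=\inf f. \qedhere \]
\end{proof}

\section{Invertible Matrices}\label{sec:inv}

In this section $\mu$ is a probability measure on $GL(d,\R)$, still with
$d>1$. The closure defining $\Gamma$ is taken in $GL(d,\R)$, and
$V:=\R^d\setminus\{0\}$. A matrix $\ma$ is \emph{proximal} if it has only one
eigenvalue $\lambda_\ma$ of maximal modulus and this eigenvalue is
algebraically simple; it is then real.

\begin{defin}
\emph{Condition (i-p)} holds if $\Gamma$ contains a proximal matrix and leaves
no finite union of nonzero proper subspaces of $\R^d$ invariant.
\end{defin}

Under (i-p), the numbers $\log|\lambda_\ma|$, for proximal $\ma\in\Gamma$,
generate a dense subgroup of $\R$; see \cite[Corollary 4.8]{GU2005} or
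\cite[Proposition 2.5]{GL2016}. As in \cite{Mentemeier2013}, we take this fact
from the literature.

The counterpart of Theorem \ref{thm:main} on $\Sd\times\R$ is stated in
\cite[Theorem 5.2]{Mentemeier2013} under (i-p) alone. Example \ref{exa} shows
that a further hypothesis is needed. The obstruction is an invariant convex
cone, whose role for the chain on $\Sd$ is known from \cite{GL2016}.

\begin{thm}
Suppose that {\rm(i-p)} holds and that $L\in\Cb(\Sd\times\R)$ satisfies
{\rm(a)} for all $x\in\Sd$ and {\rm(b)} for all $z\in\Sd$. Then $L(x,s)$ does
not depend on $s$. If moreover $L$ is even in $x$, or if $\{0\}$ and $\R^d$
are the only $\Gamma$-invariant closed convex cones, then $L$ is constant.
\end{thm}

\begin{proof}
Define $\Harm$ as before, requiring \eqref{eq:H2} for all $z\in\Sd$. Lemma
\ref{lem:smooth} and \eqref{eq:support} remain valid, with $GL(d,\R)$ in place
of $\Mset$. Let $\ma$ be the square of a proximal element of $\Gamma$. Then
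$\lambda:=\lambda_\ma>0$, and \eqref{eq:perron} holds with a unit eigenvector
$w$ and a linear form $\ell\ne0$.

We check that Lemma \ref{lem:max} holds for one of the vectors $\pm w$. With
$u$ as in its proof, choose $v_j\in V$ such that $u(v_j)\to0$ and $v_j/|v_j|$
converges to some $x\in\Sd$. The span of $\Gamma x$ is invariant, hence equal
to $\R^d$, so $\ell(\mc x)\ne0$ for some $\mc\in\Gamma$. After changing the
signs of both $w$ and $\ell$ if necessary, and discarding finitely many $j$,
we have $\ell(\mc x)>0$ and $\ell(\mc v_j)>0$. Let $K$ consist of the
convergent sequence $v_j/\ell(\mc v_j)$ and its limit, and define $B$ and
$U_n$ as before. Then $\ma^n\mc\in U_n$ for all large $n$, and in place of
\eqref{eq:key} we get
\[ u(v_j)\ge p_n\bigl(u(\lambda^n\ell(\mc v_j)w)-\eps\bigr), \]
with $p_n>0$ independent of $j$. Taking $j$ large proves the claim.

Now \eqref{eq:telescope} gives $f(\lambda v)=f(v)$ for all $f\in\Harm$. The
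numbers $\log\lambda$ obtained in this way generate a dense subgroup of $\R$.
So each $f_h$ is constant on rays, and $L$ does not depend on $s$.

The harmonic function $f(v):=L(v/|v|,0)$ attains its maximum on a nonempty set
$F$, which is a union of rays and is closed in $V$. By \eqref{eq:H1} and
continuity, $\mb F\subset F$ for all $\mb\in\supp\mu$, hence for all
$\mb\in\Gamma$. The closed convex cone generated by $F$ is therefore
invariant, and it is a subspace if $L$ is even. Under either hypothesis it
equals $\R^d$, so $\ell(v)>0$ for some $v\in F$. Then
$\ell(v)w=\lim_n\lambda^{-n}\ma^nv$ lies in $F$, that is, $f(w)=\max f$. The
same argument for $-f$ gives $f(w)=\min f$.
\end{proof}

\begin{exa}\label{exa}
Let $d=2$, and let $\mu$ give mass $1/2$ to each of
\[ \ma=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad
   \mb=\begin{pmatrix}1&0\\1&1\end{pmatrix}. \]
The matrix $\ma\mb$ has positive entries, so it is proximal. The only line
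with a finite orbit under $\ma$ is the first coordinate axis, and under $\mb$
it is the second. Thus (i-p) holds.

The open quadrant $Q=(0,\infty)^2$ is invariant. Hence
$f(v):=\lim_n\Prob(\mPi_nv\in Q)$ is an increasing limit, and $f$ is lower
semicontinuous, harmonic and constant on rays. For $v=(p,q)\neq0$, one of the
vectors $\ma v=(p+q,q)$ and $\mb v=(p,p+q)$ lies in
$\overline Q\cup(-\overline Q)$, because $(p+q)q+p(p+q)\ge0$. The matrix
$\ma\mb$ maps that vector into $Q\cup(-Q)$. So from any point the chain is in
$Q\cup(-Q)$ after three steps with probability at least $1/8$, and it is
eventually absorbed there almost surely. This gives $f(v)=1-f(-v)$, so $f$ is
upper semicontinuous as well. Consequently $L(x,s):=f(x)$ is bounded,
continuous and satisfies (a) and (b), but it equals $1$ for $x\in Q$ and $0$
for $x\in-Q$.
\end{exa}

\end{document}
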